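\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Global stabilization of a nonlinear spatial flexible manipulator with proportional bending stiffnesses by joint feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear model of an undamped Euler--Bernoulli beam with a payload, turned and raised under gravity by two torques, is studied. The beam is linearly elastic with smooth coefficients, its two bending stiffnesses have an arbitrary constant ratio, and its root lies off the turning axis. The control is joint PD feedback with constant gravity compensation and a large enough raising gain. It is shown that all finite energy solutions converge to the target in the energy norm if and only if the target raising angle avoids an explicit finite set. The main step is to exclude a resonant transfer of energy to arbitrarily high modes. This is done with weighted energies whose existence rests on an arithmetic property of the spectrum.
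\end{abstract}

\section{Introduction}

The standard way to position a robot arm is proportional-derivative (PD) feedback at the joints, together with compensation of the weight~\cite{TA}. De Luca and Siciliano~\cite{DS} proved that such a law also stabilizes flexible arms globally, even without internal damping, if the deflections are described by finitely many modes. For distributed models there is an additional obstacle. The invariance principle gives convergence in energy only for precompact trajectories, and otherwise one obtains weak convergence at best~\cite{BS}. For linear closed-loop systems, precompactness follows from compactness of the resolvent~\cite{DaS,KZ,ZuBook}. In nonlinear problems it has been obtained for rotating bodies whose beams bend in one direction each~\cite{CA,ZuAut}, and for classical solutions of a linear beam with nonlinear feedback at the tip~\cite{MSAK}. For spatial arms, the recent distributed design~\cite{YM} gives convergence of the rigid velocities and boundedness of the deformation.

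Zuyev~\cite{Zu} considered a beam with a payload that is both turned and raised. He made the linearized system Lyapunov stable by a strain feedback and left precompactness open. In the linearization the two bending planes are independent. In the nonlinear system they are coupled by a Coriolis term proportional to the turning rate, and the energy balance only makes this rate square integrable in time. If the two stiffnesses differ, the coupling produces three-wave interactions. At mode number $j$ they act at a rate of order $j^{-1}$, whereas the joint dampers act at rates of order $j^{-2}$ and $j^{-4}$. Energy could therefore escape to ever higher modes before it is dissipated.

The aim of this paper is to show that it does not. For smooth beams with a constant stiffness ratio and a root off the turning axis, we prove that joint PD feedback stabilizes the nonlinear system globally in the energy norm, except at finitely many target raising angles, where it fails. The raising gain must exceed an explicit bound. No smallness or extra smoothness of the data, no nonresonance condition and no sensor on the beam is required. To our knowledge, this is the first such result for a nonlinear spatial arm without damping or modal truncation. The proof uses normal forms~\cite{Sh}, quadratic invariants of resonant interactions in the spirit of~\cite{MR,ZS}, and a recurrence argument of Pisot type~\cite{Pi}.

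\section{Equations of Motion}

We consider the mechanical system of~\cite{Zu}. A platform turns by an angle $\theta$ about the vertical. A hub at distance $R$ from the axis raises a beam of length $l$ by an angle $\varphi$. The deflections in the moving frame are $y(x,t)$ and $z(x,t)$. Dots and primes denote derivatives in $t$ and $x$, and
$$
q=(\theta,\varphi),\qquad s=\sin\varphi,\qquad c=\cos\varphi .
$$
The beam has density $\rho$ and stiffnesses $c_z$, $c_y$. The payload has mass $m$ and moments of inertia $J_1,J_2,J_3$. The platform has moment of inertia $I_0$. The hub has mass $m_0$, offset $d$ and moments of inertia $I_1,I_2,I_3$. These constants are nonnegative, and we assume that
\begin{equation}\label{ass}
\begin{gathered}
\rho,c_z\in C^\infty[0,l],\quad \rho,c_z>0,\quad c_y=\kappa^2c_z,\quad \kappa=\mathrm{const}>0,\\
R,m,J_2,J_3,I_0,I_2>0 .
\end{gathered}
\end{equation}
This covers uniform beams of any cross section and tapered beams with similar cross sections. The unit of time is chosen so that $\int_0^l(\rho/c_z)^{1/4}dx=\pi$.

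Let $H=L_2(0,l)\times\mathbb R^2$, with elements $f=(f(\cdot),f_l,f_l')$. A function $f\in H^2(0,l)$ is identified with $(f,f(l),f'(l))\in H$. Put
$$
(f,p)_0=\int_0^l\rho fp\,dx+mf_lp_l,\qquad \la f,p\ra=\int_0^lc_zfp\,dx .
$$
The inner product $(f,p)_0+Jf_l'p_l'$ is denoted by $(f,p)_J$, and by $(f,p)_y$ or $(f,p)_z$ when $J=J_3$ or $J=J_2$. The space $V=\{f\in H^2(0,l):f(0)=f'(0)=0\}$ is densely and compactly embedded in $H$.

The absolute velocity of a point of the beam has the components
\begin{equation}\label{vel}
u=\dot y-\dot\theta\psi,\qquad v=\dot z+x\dot\varphi-s\dot\theta y,\qquad v_0=c\dot\theta y-\dot\varphi z,
\end{equation}
where $\psi=cx-sz-R$. The kinetic and potential energies are given by
\begin{gather*}
2\mathcal T=(u,u)_y+(v,v)_z+\dot q\cdot M\dot q,\qquad
\dot q\cdot M\dot q=I_T\dot\theta^2+I_R\dot\varphi^2+(v_0,v_0)_0,\\
2\,\mathcal U=\la y'',y''\ra+\kappa^2\la z'',z''\ra+2g\bigl(Ss+c(z,1)_0\bigr).
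\end{gather*}
Here $I_T=I_0+(I_1+J_1)s^2+I_3c^2+m_0(R-dc)^2$, $I_R=I_2+m_0d^2$ and $S=m_0d+(x,1)_0$. The symmetric matrix $M=M(\varphi,y,z)$ is uniformly positive definite. Define the static sag $\zeta\in V$ by $\kappa^2\la\zeta'',f''\ra=-g(f,1)_0$ for all $f\in V$, and put
$$
Z=z-c\zeta,\qquad \Gamma=\kappa^2\la\zeta'',\zeta''\ra,\qquad G(\varphi)=gSs-\tfrac12\Gamma c^2 .
$$
Then $2\,\mathcal U=\la y'',y''\ra+\kappa^2\la Z'',Z''\ra+2G$. With $P=M\dot q$, the angular momenta are
\begin{equation}\label{mom}
p_T=P_1-(u,\psi)_y-s(v,y)_z,\qquad p_R=P_2+(v,x)_z .
\end{equation}
Lagrange's equations with torques $M_T$, $M_R$ state that, for all $f\in V$,
\begin{align}
\tfrac{d}{dt}(u,f)_y+\la y'',f''\ra&=-s\dot\theta(v,f)_z+c\dot\theta(v_0,f)_0,\label{eqy}\\
\tfrac{d}{dt}(v,f)_z+\kappa^2\la Z'',f''\ra&=s\dot\theta(u,f)_y-\dot\varphi(v_0,f)_0,\label{eqz}\\
\dot p_T&=M_T,\label{eqT}\\
\dot p_R=M_R-G_\varphi+gs(Z,1)_0&+\dot\theta(u,sx+cz)_y-c\dot\theta(v,y)_z+\tfrac12\dot q\cdot M_\varphi\dot q .\label{eqR}
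\end{align}
Linearization at an equilibrium gives equations (1)--(7) of~\cite{Zu} exactly. It gives the torque equations (8), (9) of~\cite{Zu} up to inertial terms that contain the sag.

For a target $q_*=(\theta_*,\varphi_*)$ we apply the feedback
\begin{equation}\label{PD}
M_T=-\alpha_T(\theta-\theta_*)-k_T\dot\theta,\qquad
M_R=G_\varphi(\varphi_*)-\alpha_R(\varphi-\varphi_*)-k_R\dot\varphi .
\end{equation}
The state is $\xi=(q,\dot q,y,z,u,v)\in X=\mathbb R^4\times V\times V\times H\times H$. A \emph{solution} is a weakly continuous $X$-valued function that satisfies (\ref{vel})--(\ref{PD}) in the sense of distributions. The target state is $\xi_*=(q_*,0,0,\zeta\cos\varphi_*,0,0)$, and a star always denotes the value at $\xi_*$.

\section{Main Results}

Let $e_j,\tilde e_j\in V$, $j\ge1$, be the modes of the beam with locked joints:
$$
\la e_j'',f''\ra=\sigma_j^2(e_j,f)_y,\qquad \kappa^2\la\tilde e_j'',f''\ra=\tilde\sigma_j^2(\tilde e_j,f)_z,\qquad f\in V .
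$$
They are orthonormal for $(\cdot,\cdot)_y$ and $(\cdot,\cdot)_z$, respectively, and the frequencies $\sigma_j,\tilde\sigma_j>0$ are in increasing order. Put
$$
\gamma_j(\varphi)=(cx-sc\zeta-R,e_j)_y,\qquad
\tilde\gamma_j(\varphi)=(x,\tilde e_j)_z+gs\,\tilde\sigma_j^{-2}(1,\tilde e_j)_z .
$$
Let $\Sigma$ be the set of angles at which one of these functions vanishes.

\medskip
{\bf Theorem 1.} {\em Assume (\ref{ass}), and let $\alpha_T,k_T,k_R>0$ and $\alpha_R>gS+\Gamma$.

(a) For every initial state in $X$, system (\ref{vel})--(\ref{PD}) has a unique solution. It belongs to $C(\mathbb R;X)$ and depends continuously on the initial state. The equilibrium $\xi_*$ is Lyapunov stable.

(b) The set $\Sigma$ is finite modulo $2\pi$. If $\varphi_*\in\Sigma$, there are nonconstant periodic solutions with $q\equiv q_*$ arbitrarily close to $\xi_*$.

(c) If $\varphi_*\notin\Sigma$, then every solution satisfies
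$$
\|\xi(t)-\xi_*\|_X\to0\quad\text{as }t\to+\infty .
$$}

The proof occupies Sections 3.1--3.6. For sequences we write $\|a\|_p^2=\sum j^{2p}|a_j|^2$. A sequence $\{f_j\}$ in a Hilbert space is \emph{Bessel} if $\sum|(f,f_j)|^2\le C\|f\|^2$, or equivalently $\|\sum a_jf_j\|\le C\|a\|_0$. We use Ingham's inequalities~\cite{KL}: for uniformly separated real $\omega_j$, the integral $\int_0^T|\sum a_je^{i\omega_jt}|^2dt$ is at most $C_T\|a\|_0^2$ for every $T$, and at least $C^{-1}T\|a\|_0^2$ for all large $T$.

\subsection{Eigenfunctions}

Let $\eta=(\iota,r_0,r_1,J)$ with $\iota\ge0$, $J>0$, and let $r=r_0+r_1x$. For $k>0$ consider
\begin{equation}\label{eig}
\begin{gathered}
(c_zf'')''=k^4\rho f,\qquad (c_zf'')'=-mk^4f,\quad c_zf''=Jk^4f'\quad\text{at }x=l,\\
f=\epsilon r_0,\quad f'=\epsilon r_1,\quad k^4\epsilon=\iota\bigl(r_0(c_zf'')'-r_1c_zf''\bigr)\quad\text{at }x=0 .
\end{gathered}
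\end{equation}
For $\iota=0$ this is the clamped problem. For $\iota>0$ it describes a beam on a free hub of inertia $1/\iota$. It is then the eigenvalue problem for the form $\la f'',f''\ra$ on $\{(f,\epsilon):f-\epsilon r\in V\}$ in the space $H\times\mathbb R$ with squared norm $(f,f)_J+\epsilon^2/\iota$, which also has the zero mode $(r,1)$. We normalize eigenvectors in this norm and put $Df=f''/k^2$. The functions $Df$ form an orthonormal basis for $\la\cdot,\cdot\ra$. Integration by parts gives
\begin{equation}\label{green}
k^4(f,p)_J=\la f'',p''\ra+\bigl(p'c_zf''-p(c_zf'')'\bigr)\big|_{x=0},\qquad p\in H^2(0,l).
\end{equation}
In particular, $(f,r)_J=-\epsilon/\iota$ if $\iota>0$.

A clamped eigenfunction has $f''(0)\ne0$. Otherwise, after a change of sign, $f$, $f'$, $c_zf''$ and $(c_zf'')'$ would all be positive on $(0,l]$, contrary to the first condition at $l$. So the clamped eigenvalues are simple, and $(f,x)_J\ne0$.

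\medskip
{\bf Lemma 1.} {\em Let $\eta$ range over a compact convex set. The large roots $k_j$ of (\ref{eig}) are simple and smooth in $\eta$. Uniformly in $\eta$,
\begin{gather}
k_j^2=w_j^2+C_0+C_1\iota r_0^2+O(j^{-1}),\qquad w_j=j+\mathrm{const}\in\mathbb Z+\tfrac12,\label{asym}\\
\epsilon_j=C_2\iota r_0/j+O(j^{-2}),\qquad \partial_\eta k_j^2=O(1),\qquad \partial_\eta\epsilon_j=O(j^{-1}),\notag\\
|(f_j,1)_J|\asymp j^{-1},\qquad |(f_j,x)_J|\asymp j^{-2},\qquad f_j'(l)=O(j^{-2}).\notag
\end{gather}
The constants $C_0$, $C_1>0$, $C_2$ do not depend on $\eta$. The sequences $j\partial_\eta f_j$ and $j\partial_\eta Df_j$ are uniformly Bessel in $H$ and $L_2(0,l)$. If $r_0=0$, so are $j^2\partial_\iota f_j$ and $j^2\partial_\iota Df_j$.}

{\em Proof.} Put $\omega=(\rho/c_z)^{1/4}$, $\Phi=\int_0^x\omega$, $\mathsf a=(\rho^3c_z)^{-1/8}$ and
$$
(F_0,F_1,F_2,F_3)=\Bigl(f,\frac{f'}{k\omega},\frac{f''}{k^2\omega^2},\frac{(c_zf'')'}{k^3c_z\omega^3}\Bigr).
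$$
By Birkhoff's asymptotic theory~\cite[\S4]{Na}, the differential equation has a fundamental system
$$
F=e^{k\varepsilon\Phi}\bigl(\mathsf a(x)(1,\varepsilon,\varepsilon^2,\varepsilon^3)+k^{-1}\mathsf a_\varepsilon(x)+O(k^{-2})\bigr),\qquad \varepsilon^4=1,
$$
which is holomorphic for $\re k$ large and $|\im k|<1$. By Cauchy's estimate, the remainders can be differentiated in $k$. Multiply the solution with $\varepsilon=1$ by $e^{-k\pi}$, and let $\mathsf c_\varepsilon$ be the coefficients of an eigenfunction. Up to terms $O(k^{-2})|F|$, the boundary conditions are
$$
F_1=0,\ \ F_0=\beta_0F_3/k\ \text{ at }0,\qquad F_1=0,\ \ F_0=-\beta_lF_3/k\ \text{ at }l,
$$
where $\beta_0=\iota r_0^2\rho(0)/\omega(0)$ and $\beta_l=\rho(l)/(m\omega(l))$. Their derivatives in $\eta$ are $O(k^{-1})$. If $r_0=0$, their derivatives in $\iota$ are $O(k^{-3})$.

Up to exponentially small terms, $\mathsf c_{-1}$ occurs only at $0$ and $\mathsf c_1$ only at $l$. Eliminating them gives
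$$
\frac{\mathsf c_{-i}}{\mathsf c_i}=-i\,e^{2i(\beta_0+\beta')/k+O(k^{-2})},\qquad
e^{-2\pi ik}\frac{\mathsf c_{-i}}{\mathsf c_i}=i\,e^{-2i(\beta_l+\beta'')/k+O(k^{-2})}.
$$
Here $\beta',\beta''$ come from the $\mathsf a_\varepsilon$ and do not depend on $\eta$. By Rouch\'e's theorem, there is exactly one root near each large half-integer $w_j$, and
$$
k_j=w_j+(\beta_0+\beta_l+\beta'+\beta'')/(\pi w_j)+O(j^{-2}).
$$
We number these roots so that $k_j$ is the $j$th root when $\iota=0$. By continuity of the eigenvalues, this numbering does not depend on $J$.

The normalized eigenfunction with $f''(0)>0$ is
$$
f_j=\pi^{-1/2}\mathsf a\,\bigl(\sin k_j\Phi-\cos k_j\Phi+e^{-k_j\Phi}\pm e^{k_j(\Phi-\pi)}\bigr)+O(j^{-1}).
$$
Both $F_2(0)$ and $-F_3(0)$ equal $2\pi^{-1/2}\mathsf a(0)+O(j^{-1})$. With (\ref{eig}) and (\ref{green}), this gives the scalar estimates. By the implicit function theorem, the derivatives of $k_j$ and $\mathsf c_\varepsilon$ in $\eta$ are $O(j^{-1})$, and those in $\iota$ are $O(j^{-3})$ if $r_0=0$. So each sequence in the last assertion is a combination, with bounded coefficients, of the four exponentials times fixed smooth functions, plus $O(j^{-1})$. Its two components at the tip are $O(j^{-1})$ by (\ref{eig}). Such a sequence is Bessel by the inequalities of Ingham and Hilbert. $\square$

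\medskip
{\em Proof of Theorem 1(b).} By Lemma 1 and $R>0$, for large $j$ and uniformly in $\varphi$,
\begin{equation}\label{gam}
|\gamma_j|\asymp j^{-1},\qquad |\tilde\gamma_j|\asymp j^{-2}.
\end{equation}
The remaining functions $\gamma_j,\tilde\gamma_j$ are nonzero trigonometric polynomials, because $(x,e_j)_y\neq0$ and $(x,\tilde e_j)_z\ne0$. Hence $\Sigma$ is finite modulo $2\pi$. If $\gamma_j(\varphi_*)=0$, then $q=q_*$, $Z=0$, $y=\varepsilon e_j\cos\sigma_jt$ is a solution for every $\varepsilon$. If $\tilde\gamma_j(\varphi_*)=0$, so is $q=q_*$, $y=0$, $Z=\varepsilon\tilde e_j\cos\tilde\sigma_jt$. $\square$

\subsection{Well-posedness}

Introduce the complex amplitudes
$$
a_j=(u,e_j)_y+i\la y'',De_j\ra,\qquad b_j=(v,\tilde e_j)_z+i\kappa\la Z'',D\tilde e_j\ra .
$$
By (\ref{vel}), (\ref{eqy}) and (\ref{eqz}),
\begin{equation}\label{ab}
\dot a_j=i\sigma_ja_j-iR\sigma_j(1,e_j)_y\dot\theta+G_j,\qquad
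\dot b_j=i\tilde\sigma_jb_j-i\tilde\sigma_j(x,\tilde e_j)_z\dot\varphi+\tilde G_j,
\end{equation}
where
\begin{align*}
G_j&=i\sigma_j\dot\theta(cx-sz,e_j)_y-s\dot\theta(v,e_j)_z+c\dot\theta(v_0,e_j)_0,\\
\tilde G_j&=i\tilde\sigma_js(\dot\theta y+\dot\varphi\zeta,\tilde e_j)_z+s\dot\theta(u,\tilde e_j)_y-\dot\varphi(v_0,\tilde e_j)_0 .
\end{align*}
On bounded subsets of $X$ we have $\|(G_j)\|_{-1}+\|(\tilde G_j)\|_0\le C|\dot q|$.

\medskip
{\bf Lemma 2.} {\em Let $\dot a_j=i\sigma_ja_j+\beta_jF+G_j$ on $[0,T]$, where $T\le T_0$ and $|\beta_j|\le j$. Put $a_j^\circ=a_j-e^{i\sigma_jt}a_j(0)$ and $\mathcal G=\int_0^T\|(G_j)\|_{-1}dt$. If $|n_j|\le1/j$, then
$$
\sup_{[0,T]}\|a^\circ\|_{-1}\le C\|F\|_{L_2}+C\mathcal G,\qquad
\Bigl\|\sum n_ja_j^\circ\Bigr\|_{L_2}\le C\sqrt T\,\|F\|_{L_2}+C\mathcal G .
$$
The same holds with $\tilde\sigma_j$ in place of $\sigma_j$.}

{\em Proof.} The first estimate follows from Duhamel's formula and the dual of the upper Ingham inequality. In the second, the contribution of $G_j$ is bounded by the inequalities of Ingham and Minkowski. The contribution of $F$ is a convolution. Its Laplace symbol on the line with abscissa $1/T$ is bounded by $\sup_\tau\sum_j|T^{-1}+i(\tau-\sigma_j)|^{-1}$. This is at most $C\sqrt T$, since $\sigma_{j+1}-\sigma_j\ge j/C$. $\square$

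\medskip
{\em Proof of Theorem 1(a).} The function
$$
\Pi(q)=\tfrac12\alpha_T(\theta-\theta_*)^2+\tfrac12\alpha_R(\varphi-\varphi_*)^2+G(\varphi)-G(\varphi_*)-G_\varphi(\varphi_*)(\varphi-\varphi_*)
$$
is uniformly convex with minimum $0$ at $q_*$. Hence the energy
$$
E=\tfrac12\bigl(\|a\|_0^2+\|b\|_0^2+\dot q\cdot M\dot q\bigr)+\Pi(q)
$$
has bounded sublevel sets, and $E\asymp\|\xi-\xi_*\|_X^2$ on each of them.

We first note a compactness property. Along a bounded sequence of solutions, the quantities $q,p_T,p_R$, $(u,f)_y$, $(v,f)_z$ for $f\in V$, and $y,z$ as elements of $H$, are equi-Lipschitz. So a subsequence of them converges locally uniformly in $t$. By (\ref{mom}), $\dot q$ converges as well. Every nonlinear term contains at most one weakly convergent factor, so the limit is a solution.

Restrict the Lagrangian to $y,z\in\mathrm{span}(e_1,\dots,e_n)$ and approximate the initial state in $X$. These Galerkin systems satisfy
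\begin{equation}\label{energy}
E(t)+\int_0^t(k_T\dot\theta^2+k_R\dot\varphi^2)\,d\tau=E(0).
\end{equation}
Their solutions are bounded on bounded intervals of either sign, because $|\dot E|\le CE$. The same compactness argument yields a solution on $\mathbb R$ that satisfies (\ref{energy}) with $\le$.

For uniqueness, let $\Delta$ denote the difference of two solutions with the same data. Put $\mathcal D=|\Delta q|+|\Delta p_T|+|\Delta p_R|+\|\Delta a\|_{-1}+\|\Delta b\|_{-1}$. The norms $\|\cdot\|_1$ of the coefficients in the bases $e_j$ and $\tilde e_j$ are equivalent, since both define the interpolation space $[H,V]_{1/2}$. By this fact and duality,
$$
\|(\Delta G_j)\|_{-1}+\|(\Delta\tilde G_j)\|_{-1}+|\Delta\dot p_T|+|\Delta\dot p_R|\le C(\mathcal D+|\Delta\dot q|).
$$
Also $|\Delta\dot q|\le C\mathcal D+C|(\Delta u,1)_y|$ by (\ref{mom}). For small $T$, Lemma 2 gives first $\sup_{[0,T]}\mathcal D\le C\|\Delta\dot q\|_{L_2}$, and then $\|\Delta\dot q\|_{L_2}\le C\sqrt T\|\Delta\dot q\|_{L_2}$. So the solutions coincide. The same argument works backward in time.

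We may now apply the energy inequality from time $t$ back to time $0$, which gives equality in (\ref{energy}). Weak convergence together with convergence of $E$ implies convergence in $X$. This gives continuity in $t$ and, by compactness and uniqueness, in the initial state. Stability follows from (\ref{energy}). $\square$

\subsection{Weak convergence and integral estimates}

From now on $\varphi_*\notin\Sigma$, a solution is fixed, and $\gamma_j,\tilde\gamma_j$ are evaluated at $\varphi_*$. By (\ref{energy}), the solution is bounded for $t\ge0$ and $\dot q\in L_2(0,\infty)$. Constants may depend on the solution.

\medskip
{\bf Lemma 3.} {\em $\xi(t)$ converges weakly to $\xi_*$ as $t\to+\infty$.}

{\em Proof.} Any sequence of translates $\xi(t_n+\cdot)$, $t_n\to\infty$, has a subsequence that converges to a solution with $q\equiv\bar q$ constant. For this solution $a_j(t)=a_j(0)e^{i\sigma_jt}$ and $b_j(t)=b_j(0)e^{i\tilde\sigma_jt}$. Integration of (\ref{eqR}) gives
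$$
\re\sum\tilde\gamma_j(\bar\varphi)b_j(0)e^{i\tilde\sigma_jt}+t\,\Pi_\varphi(\bar q)=\mathrm{const}.
$$
The series converges absolutely, so $\Pi_\varphi(\bar q)=0$ and $\bar\varphi=\varphi_*$. Since the frequencies are distinct and $\tilde\gamma_j\ne0$, we get $b=0$. Now (\ref{eqT}) gives $\re\sum\gamma_ja_j(0)e^{i\sigma_jt}-\alpha_T(\bar\theta-\theta_*)t=\mathrm{const}$. Hence $\bar\theta=\theta_*$ and $a=0$. $\square$

\medskip
Fix a large $t_0$. The letter $\delta$ will denote any nonnegative function such that
\begin{equation}\label{delta}
\int_t^\infty\delta^2d\tau\le C\int_t^\infty|\dot q|^2d\tau\qquad\text{for all }t\ge t_0 .
\end{equation}
It may change from line to line, but it never depends on a mode index. We call a function \emph{tame} if its $L_2(t,t+1)$ norms are bounded for $t\ge t_0$.

\medskip
{\bf Lemma 4.} {\em (i) $|q-q_*|+\|a\|_{-1}+\|b\|_{-2}=O(\delta)$.

(ii) For constants $|n_j|\le1$, the sums $\sum n_ja_j/j$ and $\sum n_jb_j/j^2$ are $O(\delta)$, and finite sums $\sum n_jb_j$ are tame. The constants in these estimates do not depend on $(n_j)$. The function $\dot P_2$ is tame.

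(iii) $|M-M_*|+|\dot M|=O(\delta)$, and $(M-M_*)F=O(\delta)$ for every tame $F$.}

{\em Proof.} For $T$ large and fixed, and every real affine function $p$,
\begin{equation}\label{low}
\Bigl\|p+\re\sum n_je^{i\sigma_j\tau}\Bigr\|^2_{L_2(0,T)}\ge C^{-1}\Bigl(\|p\|_{L_2}^2+\sum|n_j|^2\Bigr),
\end{equation}
and likewise for $\tilde\sigma_j$. Indeed, the lower Ingham inequality applies to the series, and the cross term is at most $CT^{-1/2}\|p\|_{L_2}\sum|n_j|/\sigma_j$.

Put $\delta_t=\|\dot q\|_{L_2(t,t+T)}$. By Lemma 3, $\psi-\psi_*$ tends to zero in the norm $\|\cdot\|_1$ of its coefficients in the basis $e_j$. Also $\|((v,e_j)_z)\|_{-1}\to0$. Therefore
$$
p_T=-\re\sum\gamma_ja_j+O(|\dot q|)+o(1)\|a\|_{-1}.
$$
By (\ref{eqT}), $p_T(t+\tau)=p_T(t)-\alpha_T(\theta(t)-\theta_*)\tau+O(\delta_t)$ for $0\le\tau\le T$. Lemma 2 allows us to replace $a_j(t+\tau)$ by $a_j(t)e^{i\sigma_j\tau}$, so that
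$$
\Bigl\|p_T(t)-\alpha_T(\theta(t)-\theta_*)\tau+\re\sum\gamma_ja_j(t)e^{i\sigma_j\tau}\Bigr\|_{L_2(0,T)}\le C\delta_t+o(1)\|a(t)\|_{-1}.
$$
By (\ref{gam}) and (\ref{low}), $|\theta(t)-\theta_*|+\|a(t)\|_{-1}\le C\delta_t$ for large $t$. Next, integrate (\ref{eqR}) over $[t,t+\tau]$ and apply Lemma 2 to $b_j/j$. This gives
$$
\Bigl\|\mathrm{const}+\Pi_\varphi(q(t))\tau+\re\sum\tilde\gamma_jb_j(t)e^{i\tilde\sigma_j\tau}\Bigr\|_{L_2(0,T)}\le C\delta_t+o(1)\|b(t)\|_{-2},
$$
where the last term comes from $(s-s_*)(Z,1)_0$. Hence $|\varphi(t)-\varphi_*|+\|b(t)\|_{-2}\le C\delta_t$. This proves (i).

For the sums in (ii), apply Lemma 2 and the upper Ingham inequality on successive intervals to $a_j$, $b_j/j$ and $jb_j$, and use the bounds just proved. By (\ref{ab}), the partial sums of $(v,x)_z=\sum(x,\tilde e_j)_z\re b_j$ then have uniformly tame derivatives. So $\dot P_2$ is tame by (\ref{mom}) and (\ref{eqR}).

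The entries of $M$ are smooth functions of $\varphi$, $(y,y)_0$, $(y,z)_0$ and $(z,z)_0$. Thus $M-M_*=O(\delta)$ by (i). The tip components $u_l'=\sum e_j'(l)\re a_j$ and $v_l'=\sum\tilde e_j'(l)\re b_j$ are $O(\delta)$ by (ii). Hence $(u,f)_0$ and $(v,f)_0$ are $O(\delta)$ uniformly for $f$ bounded in $V$, and (\ref{vel}) gives $\dot M=O(\delta)$. Finally, $\sup_{[t,t+1]}|M-M_*|^2\le C\int_t^{t+1}\delta^2$, and the last assertion follows by summation. $\square$

\subsection{Equations for the high modes}

The forcing of $a_j$ in (\ref{ab}) is of order $j|\dot\theta|$. To remove it we pass to the modes of a beam on a free hub. Put
$$
I=M_{11}-M_{12}^2/M_{22}\ge I_0,\qquad \tilde I=(M_*)_{22},\qquad r=R-cx .
$$
Fix a large $j_0$. For $j\ge j_0$, let $(f_j,\epsilon_j,k_j)$ be given by Lemma 1 with the time-dependent parameter $\eta=(1/I,R,-c,J_3)$. Let $(\tilde f_j,\tilde\epsilon_j,\tilde k_j)$ correspond to the constant parameter $(1/\tilde I,0,1,J_2)$. By Lemma 4, $|\eta-\eta_*|+|\dot\eta|=O(\delta)$. Put $\lambda_j=k_j^2(\eta_*)$, $\mu_j=\kappa\tilde k_j^2$ and
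\begin{align*}
A_j&=(u,f_j)_y+\epsilon_jI\dot\theta+i\la y'',Df_j\ra,\\
B_j&=(v,\tilde f_j)_z+\tilde\epsilon_jP_2+i\kappa\la Z'',D\tilde f_j\ra,\\
Q&=(\kappa-\kappa^{-1})\sum\im A_j\im B_j .
\end{align*}
Sums and norms of these sequences run over $j\ge j_0$. The quantities $\|A\|_0$, $\|B\|_0$ and $Q$ are bounded.

\medskip
{\bf Lemma 5.} {\em We have $\|A-a\|_0+\|B-b\|_0=O(\delta)$, $\|\im(B-b)\|_2\le C$, and
\begin{align}
\dot A_j&=ik_j^2A_j-s\dot\theta(\re B_j+i\kappa^{-1}\im B_j)-s\epsilon_jQ+\epsilon_jF+\mathcal R_j+\mathcal R_j',\label{A}\\
\dot B_j&=i\mu_jB_j+s\dot\theta(\re A_j+i\kappa\im A_j)+\tilde\epsilon_j\tilde F+i\mu_j\tilde\epsilon_j(\tilde I\dot\varphi-P_2)+\tilde{\mathcal R}_j+\tilde{\mathcal R}_j' .\label{B}
\end{align}
Here $F,\tilde F$ are real and do not depend on $j$, and
$$
|F|+|\tilde F|+\|\mathcal R\|_1+\|\tilde{\mathcal R}\|_2=O(\delta),\qquad
\|\mathcal R'\|_0+\|\tilde{\mathcal R}'\|_0=|\dot q|\,O(\delta).
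$$}

{\em Proof.} Integrate the derivatives in Lemma 1 along segments in the parameter space. This shows that $j(f_j-e_j)$, $j(\tilde f_j-e_j)$ and $j^2(\tilde f_j-\tilde e_j)$ are uniformly Bessel, as are the corresponding differences of the functions $Df$. Hence $\|\im(B-b)\|_2\le C$ and
\begin{equation}\label{cmp1}
\bigl\|\bigl((v,f_j)_z+i\kappa\la Z'',Df_j\ra-B_j\bigr)\bigr\|_1\le C .
\end{equation}
It also follows that
$$
u=\sum_{n\ge j_0}(\re a_n)f_n+\varrho,\qquad y''=\sum_{n\ge j_0}(\im a_n)Df_n+\varrho_1,
$$
where $\|\varrho\|+\|\varrho_1\|\le C\|a\|_{-1}$. The $Df_n$ are orthonormal, and $(f_n,f_j)_y$ equals the Kronecker symbol minus $I\epsilon_n\epsilon_j$. Moreover $\sum\epsilon_n\re a_n=O(\delta)$ by Lemmas 1 and 4. This proves $\|A-a\|_0=O(\delta)$. The same argument with $\|b\|_{-2}$ proves $\|B-b\|_0=O(\delta)$. Expanding $u$ and $y''$ in $\tilde f_n$ and $D\tilde f_n$ instead, and using $u_l'=O(\delta)$, we obtain
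\begin{gather}
\bigl\|\bigl((u,\tilde f_j)_y+i\la y'',D\tilde f_j\ra-A_j\bigr)\bigr\|_0=O(\delta),\label{cmp2}\\
(\kappa^2-1)\la y'',Z''\ra=Q+O(\delta).\notag
\end{gather}

Put $L=(u,z)_y-(v,y)_z=O(1)$. We test (\ref{eqy}) with $z$ and (\ref{eqz}) with $y$. This is legitimate because $u,v$ are bounded in $H$ and Lipschitz in $V^*$, while $y,z$ are bounded in $V$ and Lipschitz in $H$. We get
$$
\dot L=(\kappa^2-1)\la y'',Z''\ra-c\la y'',\zeta''\ra+(J_3-J_2)u_l'v_l'+O(|\dot q|)=Q+O(\delta).
$$
By (\ref{mom}),
$$
\Lambda:=I\dot\theta+(u,r)_y=p_T-sL-M_{12}P_2/M_{22}.
$$
Since $(M_*)_{12}=0$ and $\dot P_2$ is tame, Lemma 4 gives
\begin{equation}\label{Lam}
\dot\Lambda=-sQ+O(\delta).
\end{equation}
Put $f_j^0=f_j-\epsilon_jr\in V$. Then $\re A_j=(u,f_j^0)_y+\epsilon_j\Lambda$ and $\im A_j=k_j^2(y,f_j)_y$. We use (\ref{eqy}), the relation $\dot y=u-\dot\theta r-s\dot\theta z$, and $(r,f_j)_y=-I\epsilon_j$. They give
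\begin{align}
\re\dot A_j={}&-\la y'',f_j''\ra-s\dot\theta(v,f_j^0)_z+c\dot\theta(v_0,f_j^0)_0\notag\\
&+\epsilon_j\bigl(\dot\Lambda-(u,\dot r)_y\bigr)+(u,\partial_tf_j)_y+\dot\epsilon_jI\dot\theta,\label{ReA}\\
\im\dot A_j={}&k_j^2\re A_j-s\dot\theta\la Z''+c\zeta'',Df_j\ra+\la y'',\partial_tDf_j\ra .\notag
\end{align}
By the definition of $\zeta$, $\la\zeta'',Df_j\ra=-g\kappa^{-2}k_j^{-2}(f_j^0,1)_0=O(j^{-3})$. The terms with $v_0$ and $\dot\epsilon_j$ form $\mathcal R'$. The terms with $\zeta$, $\partial_tf_j$, $\partial_tDf_j$ and the error in (\ref{cmp1}) form $\mathcal R$. Together with (\ref{Lam}), this is (\ref{A}).

Similarly, put $\tilde f_j^0=\tilde f_j-\tilde\epsilon_jx$. Then $\re B_j=(v,\tilde f_j^0)_z+\tilde\epsilon_jp_R$ and $\im B_j=\mu_j(Z,\tilde f_j)_z$. Hence
\begin{align*}
\re\dot B_j&=-\mu_j\im B_j+s\dot\theta(u,\tilde f_j^0)_y-\dot\varphi(v_0,\tilde f_j^0)_0+\tilde\epsilon_j\dot p_R,\\
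\im\dot B_j&=\mu_j\re B_j+\mu_j\tilde\epsilon_j(\tilde I\dot\varphi-P_2)+\kappa s\la\dot\theta y''+\dot\varphi\zeta'',D\tilde f_j\ra .
\end{align*}
Here $\dot p_R=O(\delta)$ by (\ref{eqR}). The term with $\zeta$ forms $\tilde{\mathcal R}$. The term with $v_0$ and the error in (\ref{cmp2}) form $\tilde{\mathcal R}'$. This is (\ref{B}). $\square$

\medskip
By Lemmas 4 and 5, for constants $|n_j|\le C$,
\begin{equation}\label{adm}
\|A\|_{-1}+\|B\|_{-2}+\Bigl|\sum n_j\epsilon_jA_j\Bigr|+\Bigl|\sum n_j\tilde\epsilon_jB_j\Bigr|=O(\delta),
\end{equation}
and finite sums $\sum n_j\im B_j$ are uniformly tame.

\subsection{Resonances}

The products $A_nB_n$ and $A_n\bar B_n$ oscillate with the frequencies $\nu_n^\pm=\lambda_n\pm\mu_n$. They exchange energy with $A_j$ when $|\nu_n^\pm|$ is close to $\lambda_j$. The next lemma provides weights that select the high modes and are unaffected by this exchange.

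\medskip
{\bf Lemma 6.} {\em Let $\kappa\ne1$. There is $\varepsilon>0$ such that, for every sufficiently large $j_0$ and every $N\ge j_0$, there are real sequences $h_j,\tilde h_j$, $j\ge j_0$, with the following properties.

(i) They are bounded uniformly in $j$ and $N$.

(ii) They tend to $1$ as $j\to\infty$ for fixed $N$, and to $0$ as $N\to\infty$ for fixed $j$.

(iii) If $j,n\ge j_0$ and $\bigl|\lambda_j-|\nu_n^\pm|\bigr|\le\varepsilon$, then
$$
h_j=h_n^\pm:=\frac{h_n\pm\kappa\tilde h_n}{1\pm\kappa}.
$$}

{\em Proof.} We choose $\varepsilon$ small and then $j_0$ large, with $w_{j_0}\ge1/\varepsilon$. The gaps of the three sequences $\lambda_n$, $|\nu_n^\pm|$ tend to infinity. So the inequality in (iii) defines, for each sign, an injective partial map $n\mapsto j=n_\pm$. Call $n$ \emph{double} if both $n_+$ and $n_-$ exist. It suffices to find $h$ that satisfies (i), (ii) and
\begin{equation}\label{mean}
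2h_n=(1+\kappa)h_{n_+}+(1-\kappa)h_{n_-}\qquad\text{for all double }n .
\end{equation}
Indeed, we then define $\tilde h_n$ by $h_n^\pm=h_{n_\pm}$ whenever $n_\pm$ exists, and by $\tilde h_n=h_n$ if neither exists. For double $n$ the two definitions agree by (\ref{mean}).

We read (\ref{mean}) as a mean value property for a Markov chain. Let $n$ be double. If $\kappa<1$, the chain jumps from $n$ to $n_\pm$ with probability $(1\pm\kappa)/2$. If $\kappa>1$, it jumps from $n_+$ to $n$ with probability $2/(1+\kappa)$, and to $n_-$ with probability $(\kappa-1)/(\kappa+1)$. At all other states it stops. Let $h_j$ be the probability that the chain started at $j$ stops at an index greater than $N$. Then (\ref{mean}) and (i) hold, and $h_j\to0$ as $N\to\infty$. It remains to prove that $h_j\to1$ as $j\to\infty$.

{\em Case $\kappa>1$.} By (\ref{asym}), $\mu_n=\kappa\lambda_n+D_0+O(\varepsilon)$, where $D_0=-\kappa C_1R^2/I_*\ne0$. Up to $O(\varepsilon)$, the two jumps act on $\lambda_j$ by the affine maps
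$$
\Psi_1(\lambda)=\frac{\lambda-D_0}{1+\kappa},\qquad \Psi_2(\lambda)=\lambda-2\Psi_1(\lambda).
$$
They do not commute: $\Psi_1\circ\Psi_2-\Psi_2\circ\Psi_1\equiv-2D_0/(1+\kappa)$. Suppose that a state and both its successors were nonterminal. Then two of the $\lambda_j$, $j\ge j_0$, would differ by $2|D_0|/(1+\kappa)+O(\varepsilon)$. This number is bounded and nonzero, which is impossible for large $j_0$. So every jump leads to a terminal state with a probability bounded from below. A jump changes the index by a bounded factor, so the number of jumps needed to get from $j$ to an index at most $N$ tends to infinity with $j$. Hence $h_j\to1$.

{\em Case $\kappa<1$.} Identify a state $n$ with the half-integer $w=w_n$. By (\ref{asym}), its successors $w_\pm$ satisfy
\begin{equation}\label{rec}
w_\pm^2+C_0=(1\pm\kappa)(w^2+C_0)+O(\varepsilon).
\end{equation}
Since $\sqrt{1+\kappa}+\sqrt{1-\kappa}<2$, the process $1/w$ is a supermartingale for large $j_0$. If the chain stops almost surely, then $1-h_j\le w_N/w_j$, as required.

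Call a state \emph{deep} if every path from it can be continued for $K$ jumps. From any other state the chain stops within $K$ jumps with a probability bounded from below. So it suffices to find $K$ for which there is no infinite path of deep states.

Let $C_0=0$, and take $K=2$. Then $w_\pm=\sqrt{1\pm\kappa}\,w+O(\varepsilon/w)$. For a deep $w$ and any signs $\sigma,\tau$, the numbers $(w_\sigma)_\tau w-w_\sigma w_\tau$ and $w_+^2+w_-^2-2w^2$ are $O(\varepsilon)$. They lie in $\frac14\mathbb Z$, so they vanish. Thus the rational numbers $\alpha_\pm=w_\pm/w$ are constant along a path of deep states, and $\alpha_+^2+\alpha_-^2=2$. Since $0<\alpha_-<1$, some prime divides the denominator of $\alpha_-$, and hence also that of $\alpha_+$. Its exponent in the integer $2w$ drops at every jump, so the path is finite.

Let $C_0\ne0$. Choose an integer $\ell\ge1$ with $4^\ell>|C_0|$, and take $K=2\ell+2$. We show that there are no deep states. Suppose $x_0,\dots,x_K$ are successive states joined by $+$ jumps. Put $\alpha=\sqrt{1+\kappa}$ and $\varrho^2=x_0^2+C_0$. By (\ref{rec}),
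$$
x_p=\alpha^p\varrho-\frac{C_0+O(\varepsilon)}{2\alpha^p\varrho},\qquad
x_p^2-x_{p-1}x_{p+1}=\tfrac12C_0(\alpha-\alpha^{-1})^2+O(\varepsilon).
$$
The left sides of the second relation lie in $\frac14\mathbb Z$. For small $\varepsilon$ they therefore have a common value $\Delta$, and $0<|4\Delta|<|C_0|$ because $(\alpha-\alpha^{-1})^2<1/2$. Equating two consecutive ones shows that $(x_{p-1}+x_{p+1})/x_p$ does not depend on $p$. This rational number is close to $\alpha+\alpha^{-1}\in(2,3)$, so its denominator $\mathsf b$ is at least $2$. By induction on $p'$, the power $\mathsf b^{p'}$ divides $2x_p$ for $p'\le p\le K-p'$. Hence $\mathsf b^{2\ell}$ divides $4\Delta=(2x_{\ell+1})^2-(2x_\ell)(2x_{\ell+2})$. This contradicts $4^\ell>|C_0|$. $\square$

\subsection{Strong convergence}

{\em Proof of Theorem 1(c).} Take the weights of Lemma 6. If $\kappa=1$, let both be the indicator of $\{j>N\}$. Put
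$$
W_N=\tfrac12\sum\bigl(h_j|A_j|^2+\tilde h_j|B_j|^2\bigr).
$$
Below, $\delta$ may depend on $N$, but no constant does, including the one in (\ref{delta}).

{\em Step 1: the energy flux.} Differentiate $W_N$ by (\ref{A}) and (\ref{B}). By (\ref{adm}), the terms with $F$, $\tilde F$ and the four remainders contribute $O(\delta^2)$. The term with $\tilde I\dot\varphi-P_2=O(|M-M_*||\dot q|)$ is multiplied by the tame sum $\sum\tilde h_j\mu_j\tilde\epsilon_j\im B_j$. It is $O(\delta^2)$ by Lemma 4(iii). Thus
\begin{align}
\dot W_N={}&s\dot\theta\sum_n\bigl[(\tilde h_n-h_n)\re A_n\re B_n+(\kappa\tilde h_n-\kappa^{-1}h_n)\im A_n\im B_n\bigr]\notag\\
&-sQ\sum_jh_j\epsilon_j\re A_j+O(\delta^2).\label{flux0}
\end{align}
This is understood in integrated form. It is derived for finite sums with uniform constants, and the limit is taken after integration. If $\kappa=1$, then $\dot W_N=O(\delta^2)$, and we go to Step 4 with $\mathcal C_N=0$ and $\vartheta=0$.

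Let $\kappa\ne1$, and put $\chi=(1-\kappa^2)/(2\kappa)$, $Y_n^+=A_nB_n$ and $Y_n^-=A_n\bar B_n$. Then $Q=\chi\sum\re(Y_n^+-Y_n^-)$, and the bracket in (\ref{flux0}) equals $\chi\re(h_n^+Y_n^+-h_n^-Y_n^-)$.

Put $\Theta_j=\epsilon_jA_j$ for $j\ge j_0$. Parseval's identity for the vectors $(u,\dot\theta)$ and $(0,1/I)$ in $H\times\mathbb R$ gives
$$
\dot\theta=\Theta_1+\sum_{j\ge j_0}\re\Theta_j,\qquad \Theta_1=(u,f_{\rm low})_y+\epsilon_{\rm low}I\dot\theta .
$$
Here $(f_{\rm low},\epsilon_{\rm low})$ is the projection of $(0,1/I)$ onto the eigenvectors with $k<w_{j_0}-1/2$, including the zero mode. It is a Riesz projection with a fixed contour, so $(f_{\rm low}-\epsilon_{\rm low}r,\epsilon_{\rm low})\in V\times\mathbb R$ is smooth in $\eta$. Formula (\ref{ReA}) applies to it, and $|\la y'',f_{\rm low}''\ra|\le C\|y\|_H=O(\delta)$.

From now on $j$ runs over $\{1\}\cup\{j\ge j_0\}$, with $\lambda_1=h_1=0$, and $n\ge j_0$. Put $\beta_1=s\epsilon_{\rm low}$, and $\beta_j=s\epsilon_j^2$ for $j\ge j_0$. Then $\beta_j=O(j^{-2})$, $\dot\beta_j=O(\delta j^{-2})$ and $\|\Theta\|_0=O(\delta)$. Since $k_j^2-\lambda_j=O(\delta)$ for $j\ge j_0$, Lemma 5 and (\ref{Lam}) give
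\begin{equation}\label{coarse}
\begin{gathered}
\dot\Theta_j=i\lambda_j\Theta_j-\beta_jQ+O(\delta/j),\\
\dot A_n=i\lambda_nA_n-s\epsilon_nQ+O(\delta),\qquad \dot B_n=i\mu_nB_n+O(\delta).
\end{gathered}
\end{equation}
The flux (\ref{flux0}) becomes
\begin{equation}\label{flux}
\dot W_N=s\chi\sum_{j,n}\sum_{\sigma=\pm}\sigma(h_n^\sigma-h_j)\re\Theta_j\,\re Y_n^\sigma+O(\delta^2).
\end{equation}

{\em Step 2: removal of $Q$.} The function $Q$ in (\ref{coarse}) is only known to be bounded. We remove its fast part by a change of variables. By (\ref{adm}), $\sum|Y_n^\pm|/n=O(\delta)$. Put
$$
L_n=\chi\sum_{p>n}\im\bigl(Y_p^+/\nu_p^+-Y_p^-/\nu_p^-\bigr).
$$
We have $|\nu_p^\pm|\asymp p^2$ and $\dot Y_p^\pm=i\nu_p^\pm Y_p^\pm+O(\delta)+O(|B_p|/p)$. Moreover, $\sum|B_p|p^{-3}\le C\|B\|_{-2}$ and $\sum_{p\le n}|Y_p^\pm|=O(n\delta)$. Therefore
$$
|L_n|\le C,\qquad L_n=O(\delta/n),\qquad \dot L_n=Q+O(n\delta).
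$$
Define
$$
\Theta_{jn}=\Theta_j+\beta_jL_n,\qquad \hat A_n=A_n+s\epsilon_nL_n,\qquad \hat Y_n^+=\hat A_nB_n,\qquad \hat Y_n^-=\hat A_n\bar B_n .
$$
Then $\|\hat A\|_0\le C$, and (\ref{coarse}) gives
\begin{equation}\label{shift}
\begin{aligned}
\dot\Theta_{jn}&=i\lambda_j\Theta_{jn}+O(\delta)\,(n^{-1}+nj^{-2}),\\
\tfrac d{dt}\hat Y_n^\pm&=i\nu_n^\pm\hat Y_n^\pm+O(\delta)\,(|\hat A_n|+|B_n|).
\end{aligned}
\end{equation}
Also $\sum|\hat Y_n^\pm-Y_n^\pm|=O(\delta)$ and $\sum|\hat Y_n^\pm|/n=O(\delta)$. Finally, $|\Theta_{jn}|\le\vartheta_j:=|\Theta_j|+|\beta_j|\sup_p|L_p|$, where $\vartheta$ does not depend on $N$ and $\|\vartheta\|_0=O(\delta)$.

In (\ref{flux}) we may replace $Y_n^\sigma$ by $\hat Y_n^\sigma$ at a cost $O(\delta^2)$, because $\sum\re\Theta_j$ and $\sum h_j\re\Theta_j$ are $O(\delta)$. We may then replace $\Theta_j$ by $\Theta_{jn}$, at the cost $C\sum_jj^{-2}\sum_{n,\sigma}|L_n||\hat Y_n^\sigma|=O(\delta^2)$.

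{\em Step 3: the normal form.} Put $\Theta_{jn}^+=\Theta_{jn}$, $\Theta_{jn}^-=\bar\Theta_{jn}$ and
$$
\mathcal C_N=\frac{s\chi}2\sum_{j,n}\sum_{\sigma,\tau=\pm}\sigma\,\frac{h_n^\sigma-h_j}{\nu_n^\sigma+\tau\lambda_j}\,\im\bigl(\Theta_{jn}^\tau\hat Y_n^\sigma\bigr),
$$
where terms with $h_n^\sigma=h_j$ are omitted. By Lemma 6(iii), all remaining denominators exceed $\varepsilon$ in modulus. So the fractions are bounded by $CT_{jn}$, where
$$
T_{jn}=\sum_{\sigma=\pm}\Bigl(1+\bigl|\lambda_j-|\nu_n^\sigma|\bigr|\Bigr)^{-1}.
$$
The gaps of $\lambda_n$ and $|\nu_n^\pm|$ grow linearly. Hence the row and column sums of $T$ are bounded, and $T$ is bounded on $\ell^2$ by Schur's test. If $j/n$ is small, then $T_{jn}\le Cn^{-2}$. It follows that $\sum_jT_{jn}j^{-2}\le Cn^{-2}$.

In particular, $|\mathcal C_N|\le C\|\vartheta\|_0$. Differentiate $\mathcal C_N$ by (\ref{shift}). The frequency terms reproduce the flux as modified in Step 2. The derivative of $s$ contributes $O(\delta^2)$. The other terms are bounded by
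$$
O(\delta)\sum_{j,n,\sigma}T_{jn}\Bigl(\frac1n+\frac n{j^2}\Bigr)|\hat Y_n^\sigma|
+O(\delta)\sum_{j,n}T_{jn}\vartheta_j\bigl(|\hat A_n|+|B_n|\bigr)=O(\delta^2).
$$
All these series converge absolutely with locally integrable bounds, which justifies the differentiation. Thus $\frac d{dt}(W_N-\mathcal C_N)=O(\delta^2)$.

{\em Step 4: conclusion.} Put $\delta_0=|\dot q|+\|A-a\|_0+\|B-b\|_0+\|\vartheta\|_0$. This function is square integrable and does not depend on $N$. We have proved that, for $t'>t\ge t_0$,
\begin{equation}\label{final}
W_N(t')\le W_N(t)+C\delta_0(t)+C\delta_0(t')+C\int_t^\infty|\dot q|^2d\tau .
\end{equation}
Choose $t_p\to\infty$ with $\delta_0(t_p)\to0$, and let $E_\infty=\lim_{t\to\infty}E(t)$. By Lemma 3, $q\to q_*$ and each $a_j$ and $b_j$ tends to zero. Since $h_j,\tilde h_j\to1$ as $j\to\infty$, it follows that $W_N(t_p)\to E_\infty$ for every fixed $N$. In (\ref{final}) let $t'\to\infty$ along this sequence. Then let $N\to\infty$ with $t=t_p$ fixed, so that $W_N(t_p)\to0$ by dominated convergence. We obtain
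$$
E_\infty\le C\delta_0(t_p)+C\int_{t_p}^\infty|\dot q|^2d\tau .
$$
Letting $p\to\infty$ gives $E_\infty=0$. Hence $\xi(t)\to\xi_*$ in $X$. $\square$

\medskip
{\bf Remark 1.} Small divisors do occur. For $\rho=c_z=1$ and $l=\pi$ we have $C_0=2/(\pi m)$. Take $\kappa=2$ and $C_0=3/4$. The Pell equation $(2w_j)^2-3(2w_n)^2=6$ has infinitely many solutions in odd integers, and $\lambda_j-\lambda_n-\mu_n\to0$ along them. Lemma 6 permits such resonances. It uses only that they cannot be linked into a persistent cascade.

\medskip
{\bf Remark 2.} There is no uniform rate in Theorem 1(c). Perturb $\xi_*$ by $u=\sqrt{2E_0}\,e_j$ and let $j\to\infty$. These states converge weakly to $\xi_*$, so $\dot q\to0$ on bounded intervals by compactness and uniqueness. By (\ref{energy}), $E(T)\to E_0$ for every fixed $T$.

\section{Conclusions}

Under assumptions (\ref{ass}) and the stated bound on the raising gain, joint PD feedback globally stabilizes the nonlinear spatial manipulator in the energy norm exactly when the target raising angle lies outside a finite set. For these targets all semitrajectories are precompact. At the exceptional angles one vibration mode is invisible at the joints.

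The model neglects torsion and axial foreshortening of the beam. The proof uses $R>0$ both to control $\|a\|_{-1}$ and to break the resonance chains when $\kappa>1$. It uses the constancy of $c_y/c_z$ to make the Coriolis coupling nearly diagonal. The case $R=0$, a variable stiffness ratio, arms with several links, and decay rates for smooth data are not treated here.

\end{document}
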